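# A logarithmic worst-case rate for stepwise uncertainty reduction with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise uncertainty reduction (SUR) strategies select each experiment so as to minimize the expected uncertainty left after it. Bect, Bachoc and Ginsbourger proved that the strategy based on the posterior variance of an excursion volume is consistent for every continuous Gaussian process, with or without noise, and left its rate open. We determine its worst-case rate in the noisy case. Under a margin condition, the mean squared error after $n$ steps is $O((\log n)^{-1/2})$, and this order is attained in a linear model with two unknown coefficients. Under the same condition, a non-sequential design achieves $O(n^{-1/2})$. We also construct a single example whose error is $(\log n)^{-1/2+o(1)}$ for every noise level, batch size and initial design. In that example the integrated Bernoulli variance strategy, which targets the excursion set, estimates the volume exponentially faster than the strategy that targets the volume.

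## 1 Introduction

Estimating a probability of failure from a small number of costly experiments is a central task in reliability analysis. The Bayesian approach models the response by a Gaussian process $\xi$ on an input space $\mathbb X$. Given an input distribution $\mu$, and a threshold that we take to be zero, the quantity of interest is the excursion volume
$$\alpha=\mu(\{u\in\mathbb X:\ \xi(u)\ge 0\}).$$
The most direct *stepwise uncertainty reduction* (SUR) strategy for this problem [3, 6] measures uncertainty by the posterior variance $H_n=\operatorname{var}_n(\alpha)$. It chooses the next point, or the next batch of $q$ points, to minimize the expected value of $H_{n+1}$. Its risk $\mathrm E H_n$ is the mean squared error of the posterior mean of $\alpha$.

Bect, Bachoc and Ginsbourger [2, Theorem 4.3] proved that $H_n\to0$ almost surely for this strategy, and Stange and Ginsbourger [15] extended the result to vector-valued processes. Any dense deterministic design is also consistent, so the authors of [2] point to convergence rates as the missing justification for SUR. In their proof, noise is handled by an argument with Hermite polynomials [2, Lemma A.10], which shows that Gaussian noise cannot make an informative observation entirely useless. The argument does not say how much information survives. This paper shows that so little may survive that the rate becomes logarithmic.

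Our results are as follows, with $\tau>0$ denoting the standard deviation of the noise.

- **The worst-case rate.** Over Gaussian processes satisfying a margin condition, the largest risk after $n$ batches of size $q$ is of exact order
$$\frac{\tau}{\sqrt{q\log (n+1)}},\qquad \tau\le 1,\quad n\ge q/\tau^2$$
(Corollary 4.4). For the best non-sequential design with the same budget, the order is $\tau/\sqrt{qn}$ (Corollary 3.3). In the worst case, therefore, $n$ greedy steps are worth $\log n$ well-planned ones.
- **A single example.** For $\xi(x)=Ax_1+Bx_2+x_3$ on the unit sphere, there is one measure $\mu$ for which the risk is $(\log n)^{-1/2+o(1)}$, whatever the noise level, the batch size and the initial design (Theorem 4.5).
- **A separation between two strategies.** In that model, the other excursion strategy of [2] has risk $O(n^{-1/2})$ for every $\mu$ (Proposition 4.7). To reach risk $\eta$ in our example it needs $O(\eta^{-2})$ observations, while the variance strategy needs $\exp(\eta^{-2+o(1)})$.

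In the examples, $\alpha$ is the sum of a smooth function of $B$ and a term that oscillates in $A$ at a high frequency $\lambda$. The oscillating term has variance of order $1/\lambda$, but one noisy observation reveals only a fraction $e^{-c\lambda^2}$ of it. Observing $B$ once more gains about $n^{-2}$. The strategy therefore keeps observing $B$ until $\log n$ is of order $\lambda^2$.

The closest positive results that we know of are the following. Greedy variance reduction for an integral, observed without noise, is at least as fast as Monte Carlo (see [12, Theorem 5.10]). In Gaussian linear models, one-step variance reduction attains the optimal constant in the $1/n$ posterior variance under a full-rank information assumption [13, Section 4]. Our examples show that in general it guarantees no polynomial rate, even with two parameters.

On the negative side, it is well known that myopic rules underrate experiments whose value appears only when they are repeated [8]. Finite problems with a large gap between greedy and optimal designs are given in [5, Appendix C] and, for linear regression, in [14]. These results do not give a rate of convergence for a fixed prior. The exponent $1/2$ is that of Gaussian deconvolution [4, 7], and the use of high-frequency perturbations comes from that literature. The difference here is that the slow rate is not a statistical limit: it is caused by the design that the strategy chooses.

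Section 2 introduces the model and the building blocks of the examples. Section 3 proves the general upper bound. Section 4 proves the lower bounds and compares the two strategies. Three technical lemmas are proved in the appendix.

## 2 Preliminaries: excursion volumes and sequential design

### 2.1 Model

**Standing assumptions 2.1.** Throughout the paper,

i) $\mathbb X$ is a compact metric space and $\mu$ is a Borel probability measure on it,

ii) $\xi$ is a Gaussian process on $\mathbb X$ with continuous sample paths,

iii) the noise level $\tau>0$ and the batch size $q\ge1$ do not change from step to step.

At step $n\ge 1$ we choose a batch $X_n=(X_{n,1},\dots,X_{n,q})\in\mathbb X^q$ and observe
$$Z_{n,i}=\xi(X_{n,i})+\tau U_{n,i},\qquad 1\le i\le q.$$
The $U_{n,i}$ are independent standard normal variables, independent of $\xi$. Let $\mathcal F_n$ be generated by the first $n$ steps, and let $\mathrm E_n,\mathrm P_n,\operatorname{var}_n,\operatorname{cov}_n$ denote conditioning on $\mathcal F_n$. In a *sequential design*, $X_{n+1}$ is $\mathcal F_n$-measurable. The posterior is then Gaussian and given by the usual formulas [2, Proposition 2.6]. The setting of [2] corresponds to $q=1$.

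For $\underline x\in\mathbb X^q$, let $\mathrm E_n^{\underline x}$ denote expectation given $\mathcal F_n$ and the outcome of one more batch placed at $\underline x$. The expected gain of this batch is
$$G_n(\underline x)=\operatorname{var}_n\big(\mathrm E_n^{\underline x}\alpha\big),\qquad\text{so that}\qquad \mathrm E_nH_{n+1}=H_n-G_n(X_{n+1}).$$

**Definition 2.2** (after [2]). Let $n_0\ge0$ and let $\varepsilon_n\ge0$ be deterministic. A sequential design is *$\varepsilon$-quasi-SUR from step $n_0$* if $G_n(X_{n+1})\ge\sup G_n-\varepsilon_n$ for all $n\ge n_0$. Its first $n_0$ batches form an arbitrary initial design. We speak of a *SUR design* when $n_0=0$ and $\varepsilon\equiv0$.

*Remark 2.3.* Since $\tau>0$, the joint law of $\xi$ and the outcome of a batch is continuous in $\underline x$ for the total variation distance. Hence $G_n$ is continuous, and SUR designs exist by measurable selection, as in [2, Theorem A.9].

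**Definition 2.4.** The model satisfies the *margin condition* with constant $\kappa$ if
$$\int_{\mathbb X}\mathrm P(|\xi(u)|\le t)\,\mu(\mathrm du)\le\kappa t\qquad\text{for all }t>0.$$

The condition involves neither the dimension nor the smoothness of $\xi$. It holds with $\kappa=1$ whenever $\operatorname{var}\xi(u)\ge1$ for all $u$. Integrating the tail probability gives
$$\int_{\mathbb X}\mathrm E\min\Big(1,\frac{t^2}{\xi(u)^2}\Big)\mu(\mathrm du)\le\int_0^1\frac{\kappa t}{\sqrt y}\,\mathrm dy=2\kappa t.\tag{2.1}$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letter $C$, without subscript, denotes a universal constant that may change from line to line.

### 2.2 A linear model with two coefficients

By *the linear model* we mean the process
$$\xi(x)=Ax_1+Bx_2+x_3,\qquad x\in\mathbb S^2=\{x\in\mathbb R^3:\ |x|=1\},$$
where $A$ and $B$ are independent standard normal variables. Only $\mu$ remains to be chosen.

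**Lemma 2.5.** *The linear model satisfies the margin condition with $\kappa=4$, for every $\mu$.*

The proof is in Appendix A.1. Set $Q=q/\tau^2$ and $\bar x=(x_1,x_2)^{\top}$. Given $\mathcal F_n$, the vector $(A,B)$ is Gaussian with precision matrix
$$\Lambda_n=\mathrm{Id}+\tau^{-2}\sum_{k\le n}\sum_{i\le q}\bar X_{k,i}\bar X_{k,i}^{\top},\qquad \operatorname{tr}\Lambda_n\le 2+nQ .$$
We will follow the quantities
$$a_n=\mathrm E(A\mid\mathcal F_n,B),\qquad b_n=\mathrm E_nB,\qquad \rho_n=\frac1{\operatorname{var}_nB},\qquad D_n=2+nQ-\rho_n .$$
The *deficit* $D_n$ measures the effort that has not gone into learning $B$, and $D_0=1$. Since $\rho_n\le(\Lambda_n)_{22}$, we have
$$1\le\rho_n\le1+nQ,\qquad 1\le(\Lambda_n)_{11}\le D_n .$$
The following two facts will be used repeatedly.

**(P1)** Given $(\mathcal F_n,B)$, the variable $A$ is Gaussian with mean $a_n$ and variance $1/(\Lambda_n)_{11}\in[1/D_n,1]$. After one more batch, placed anywhere, this variance is at least $1/(D_n+Q)$.

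**(P2)** The precision $\rho_{n+1}$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the mean $b_{n+1}$ has law $\mathcal N(b_n,\rho_n^{-1}-\rho_{n+1}^{-1})$.

### 2.3 Excursion volumes in the linear model

In the linear model $\alpha=v_\mu(A,B)$, where $v_\mu(a,b)=\mu\{x: ax_1+bx_2+x_3\ge0\}$. Let $\mathcal V$ be the set of all functions $v_\mu$. Its elements are the mixtures of indicators of closed half-planes and of the constants $0$ and $1$, which correspond to the two poles. Hence $\mathcal V$ is stable under countable convex combinations and under composition with affine maps of $\mathbb R^2$.

Opposite half-planes cancel in such a mixture, as in the one-parameter example of [2, Remark 4.6]. The next lemma uses this to cancel all low frequencies. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$.

**Lemma 2.6.** *There is a function $F:\mathbb R\to[-1,1]$ with the following properties.*

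i) *The function $(a,b)\mapsto\frac12+F(a)\chi(b)$ belongs to $\mathcal V$.*

ii) *For every Gaussian variable $Y$ and every $\lambda>0$, we have $|\mathrm EF(\lambda Y)|\le\exp(-\lambda^2\operatorname{var}(Y)/2)$.*

iii) *For all $R,d\ge1$ there are $c(R,d)>0$ and $\lambda(R,d)<\infty$ such that*
$$\operatorname{var}F(\lambda Y)\ge c(R,d)/\lambda$$
*whenever $\lambda\ge\lambda(R,d)$ and $Y$ is Gaussian with $|\mathrm EY|\le R$ and $1/d\le\operatorname{var}Y\le1$.*

The proof is in Appendix A.2. Define
$$\ell(b)=\frac12+\frac1{2\pi}\arctan b .$$
The uniform measure on the half circle $\{(0,\cos t,\sin t):|t|<\pi/2\}$ has $v_\mu(a,b)=\frac12+\frac1\pi\arctan b$. Mix this function, with weight $1/2$, with affine images of the function in i). It follows that
$$\ell(B)+\sum_jw_j\,F(\lambda_jA)\,\chi(L_j(B))\tag{2.2}$$
is the excursion volume for some $\mu$, for any weights $w_j\ge0$ with sum $1/2$, any $\lambda_j>0$ and any affine functions $L_j$.

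## 3 A general upper bound

The results of this section hold for any model satisfying the standing assumptions.

**Theorem 3.1.** *Assume the margin condition with constant $\kappa$. For every $\varepsilon$-quasi-SUR design from step $n_0$ and every $n\ge1$,*
$$\mathrm EH_{n_0+n}\le C\Big(\frac1{nq}+\frac{\kappa\tau}{\sqrt{q\log(n+1)}}\Big)+\bar\varepsilon_n,\qquad \bar\varepsilon_n=\sum_{k=0}^{n-1}\frac{(k+1)(k+2)}{n(n+1)}\,\varepsilon_{n_0+k}.$$

The proof has two ingredients. First, $n$ greedy steps do about as well as averaging $n$ copies of any estimator that uses a single batch. This is the greedy approximation argument of Jones [11] and Barron [1]. Second, such an estimator can trade bias for an exponentially large variance.

A *one-batch estimator* is a square-integrable function $Y$ of a random batch $\tilde X\in\mathbb X^q$ and of noisy observations of $\xi$ at $\tilde X$. The batch and its noise variables are drawn independently of everything else. We set
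$$\bar Y=\mathrm E(Y\mid\xi),\qquad \beta=\mathrm E(\alpha-\bar Y)^2,\qquad V=\mathrm E(Y-\bar Y)^2 .$$

**Lemma 3.2.** *Under the margin condition, for every $r\ge1$ there is a one-batch estimator with*
$$\beta\le\frac{C\kappa\tau}{r\sqrt q},\qquad V\le C\Big(\frac1q+e^{2r^2}\frac{\kappa\tau}{\sqrt q}\Big).$$

The proof is in Appendix A.3.

*Proof of Theorem 3.1.* Let $Y$ be a one-batch estimator, $m\ge n_0$ and $t\in[0,1]$. The best batch is at least as good as the random batch $\tilde X$. After $\tilde X$ is observed, the posterior mean is at least as good as the predictor $(1-t)\mathrm E_m\alpha+tY$. Therefore
$$\mathrm E_mH_{m+1}\le \mathrm E_m\big(\alpha-(1-t)\mathrm E_m\alpha-tY\big)^2+\varepsilon_m .$$
Take expectations. Using $\mathrm E(Y-\bar Y\mid\xi,\mathcal F_m)=0$ and then convexity, we get
$$\begin{aligned}\mathrm EH_{m+1}&\le\mathrm E\big((1-t)(\alpha-\mathrm E_m\alpha)+t(\alpha-\bar Y)\big)^2+t^2V+\varepsilon_m\\&\le(1-t)\,\mathrm EH_m+t\beta+t^2V+\varepsilon_m .\end{aligned}$$
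Put $e_k=\mathrm EH_{n_0+k}-\beta$, and choose $m=n_0+k$ and $t=2/(k+2)$. This gives
$$(k+1)(k+2)\,e_{k+1}\le k(k+1)\,e_k+4V+(k+1)(k+2)\,\varepsilon_{n_0+k}.$$
Summing over $k<n$ yields $\mathrm EH_{n_0+n}\le\beta+4V/(n+1)+\bar\varepsilon_n$.

Now apply Lemma 3.2 with $r^2=1+\frac14\log n$. Then $r^2\ge\frac14\log(n+1)$ and $e^{2r^2}=e^2\sqrt n$. The result follows because $n\ge\log(n+1)$. ∎

The case of a single batch gives the benchmark for our lower bounds.

**Corollary 3.3.** *Under the margin condition, for every $N$ there is a deterministic design of $N$ points with risk at most $C(1/N+\kappa\tau/\sqrt N)$. Conversely, there is a model with $\kappa=1$ in which every sequential design of $N$ points has risk at least $\tau/(5\sqrt{N+\tau^2})$.*

*Proof.* The first claim is Theorem 3.1 for a SUR design with $n=1$ and $q=N$.

For the second, let $\mathbb X$ be a single point and $\xi\sim\mathcal N(0,1)$. Let $\xi'$ be a conditionally independent copy of $\xi$ given the $N$ observations. The pair $(\xi,\xi')$ is centered Gaussian with correlation $N/(N+\tau^2)$. The risk equals
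$$\mathrm P(\xi\ge0>\xi')=\frac1{2\pi}\arccos\frac N{N+\tau^2}\ge\frac1{2\pi}\sqrt{\frac{2\tau^2}{N+\tau^2}} .\qquad ∎$$

## 4 Lower bounds in the linear model

From now on $\xi$ is the linear model of Section 2.2.

### 4.1 The effect of one step on the deficit

The part of $\alpha-\ell(B)$ that one batch can reveal is measured by
$$\delta_n=\sup_{\underline x}\ \mathrm E_n\big|\mathrm E_n^{\underline x}(\alpha-\ell(B))\big| .$$
When $\delta_n$ is small, the strategy spends almost all of its next step on $B$.

**Proposition 4.1.** *For every $\mu$, every $\varepsilon$-quasi-SUR design from step $n_0$ and every $n\ge n_0$,*
$$D_{n+1}-D_n\le40\,(2+b_n^2)^2\,\big(1+(n+1)Q\big)^2\,(\varepsilon_n+4\delta_n).$$

*Proof.* Let $g_n(\underline x)=\operatorname{var}_n(\mathrm E_n^{\underline x}\ell(B))$. Since $\alpha+\ell(B)\in[0,2]$,
$$|G_n(\underline x)-g_n(\underline x)|=\big|\operatorname{cov}_n\big(\mathrm E_n^{\underline x}(\alpha-\ell(B)),\ \mathrm E_n^{\underline x}(\alpha+\ell(B))\big)\big|\le2\delta_n .$$
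Let $\underline x^*$ consist of $q$ copies of $(0,1,0)$. The quasi-SUR property gives
$$g_n(\underline x^*)-g_n(X_{n+1})\le\varepsilon_n+4\delta_n.\tag{4.1}$$

Let $\ell_k$ be the coefficients of $z\mapsto\ell(b_n+\rho_n^{-1/2}z)$ in the orthonormal Hermite basis. Consider a batch $\underline x$ that raises the precision of $B$ from $\rho_n$ to $\rho$. The updated law of $B$ depends on the outcome only through the updated mean. Given $\mathcal F_n$, this mean and $B$ are jointly Gaussian with squared correlation $1-\rho_n/\rho$. By Mehler's formula,
$$g_n(\underline x)=\sum_{k\ge1}\ell_k^2\,(1-\rho_n/\rho)^k .$$
Each term is nondecreasing in $\rho$, and $\underline x^*$ gives $\rho=\rho_n+Q$.

We may assume that $D_{n+1}-D_n=\rho_n+Q-\rho_{n+1}$ is positive. Keeping only the term $k=1$ in the difference, we get
$$g_n(\underline x^*)-g_n(X_{n+1})\ge\ell_1^2\rho_n\Big(\frac1{\rho_{n+1}}-\frac1{\rho_n+Q}\Big)\ge\ell_1^2\rho_n\,\frac{D_{n+1}-D_n}{(1+(n+1)Q)^2}.\tag{4.2}$$
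Gaussian integration by parts and Jensen's inequality give
$$\ell_1\sqrt{\rho_n}=\mathrm E_n\ell'(B)\ge\frac1{2\pi(1+\mathrm E_nB^2)}\ge\frac1{2\pi(2+b_n^2)} .$$
Combine this with (4.1), (4.2) and $4\pi^2<40$. ∎

### 4.2 The sharp bound for a given budget

**Theorem 4.2.** *There is a universal constant $c>0$ with the following property. Let $N\ge1$ and $Q=q/\tau^2\ge1$. Then there is a non-empty, weakly open set $\mathcal O$ of probability measures on $\mathbb S^2$ such that, for every $\mu\in\mathcal O$ and every SUR design,*
$$\mathrm P\bigg(H_N\ge\frac c{\sqrt{Q\log(2NQ)}}\bigg)\ge\frac9{10}.$$

*Proof.* Let $C_1$ be a large universal constant, and set
$$\lambda^2=C_1Q\log(2NQ),\qquad\eta=e^{-\lambda^2/(6Q)}=(2NQ)^{-C_1/6}.$$

**a)** *The set $\mathcal O$.* By (2.2) with a single term and $L_1\equiv1/2$, the variable
$$\alpha_*=\ell(B)+\tfrac12F(\lambda A)$$
is an excursion volume. Let $\mathcal O$ be the set of measures $\mu$ such that $\mathrm E(\alpha-\alpha_*)^2<\eta^2$. It is non-empty.

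Suppose that $\mu_k\to\mu$ weakly. By Lemma 2.5, $\mu\{\xi=0\}=0$ almost surely. The portmanteau theorem then gives $v_{\mu_k}(A,B)\to v_\mu(A,B)$ almost surely, hence in $L^2$. So $\mathcal O$ is open. Fix $\mu\in\mathcal O$.

**b)** *The deficit stays below 2.* On $\{D_n\le2\}$ we have $D_n+Q\le3Q$. Conditioning also on $B$, and using (P1) and Lemma 2.6.ii, we obtain on this event
$$\delta_n\le\eta+\mathrm E_n|\alpha-\alpha_*| .$$
Let $S$ be the first $n$ with $D_n>2$. Since $D_0=1$, the increments of the deficit up to time $S$ add up to more than $1$. By Markov's inequality and Proposition 4.1,
$$\mathrm P(S\le N)\le160\,(2NQ)^2\sum_{n<N}\mathrm E\Big[(2+b_n^2)^2\big(\eta+\mathrm E_n|\alpha-\alpha_*|\big)\Big]\le C(2NQ)^3\eta .$$
The last step uses the Cauchy–Schwarz inequality and $\mathrm Eb_n^8\le\mathrm EB^8$. As $2NQ\ge2$, the right-hand side is at most $0.04$ for $C_1$ large.

**c)** *The oscillating term keeps its variance.* Since $\mathrm Ea_N^2\le1$, the event $\{\mathrm P_N(|a_N|>10)>1/2\}$ has probability at most $0.02$. Let $c_0=c(10,2)$, and take $C_1$ large enough that $\lambda\ge\lambda(10,2)$. Outside this event and $\{S\le N\}$, (P1) and Lemma 2.6.iii give
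$$\operatorname{var}_N\alpha_*\ge\mathrm E_N\operatorname{var}(\alpha_*\mid\mathcal F_N,B)\ge\frac{c_0}{8\lambda}.$$

**d)** *Back to $\alpha$.* By Markov's inequality and $\lambda\le2NQ\sqrt{C_1}$,
$$\mathrm P\Big(\mathrm E_N(\alpha-\alpha_*)^2>\frac{c_0}{32\lambda}\Big)\le\frac{32\sqrt{C_1}}{c_0}(2NQ)^{1-C_1/3}\le0.04$$
for $C_1$ large. Outside the three exceptional events, the triangle inequality for conditional standard deviations gives $H_N\ge c_0/(32\lambda)$. ∎

*Remark 4.3.* Being open, $\mathcal O$ contains measures with a smooth positive density, as well as uniform measures on finite sets.

The spherical domain is not essential. Consider
$$\xi(x)=A\cos x_1+B\sin x_1+x_2,\qquad x\in[0,2\pi]\times[-M,M].$$
This process has a linear mean, unit variance and the stationary covariance $\cos(x_1-y_1)$. Its points represent all half-planes whose boundary is within distance $M$ of the origin. So some $\mu$ gives $\alpha=\alpha_*$ on $\{A^2+B^2<M^2\}$. For $M$ large we get $\mathrm E(\alpha-\alpha_*)^2<\eta^2$, and steps b)–d) apply unchanged.

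**Corollary 4.4.** *Let $\mathcal R(N,q,\tau)$ be the supremum of $\mathrm EH_N$ over all models satisfying the margin condition with $\kappa=4$ and over all SUR designs. There are universal constants $c,C>0$ such that, for $\tau\le1$ and $N\ge q/\tau^2$,*
$$\frac{c\,\tau}{\sqrt{q\log(N+1)}}\le\mathcal R(N,q,\tau)\le\frac{C\,\tau}{\sqrt{q\log(N+1)}} .$$

*Proof.* For the lower bound, use Theorem 4.2, Lemma 2.5 and $\log(2NQ)\le3\log(N+1)$. For the upper bound, use Theorem 3.1 and $1/(Nq)\le\tau/\sqrt{qN}$. ∎

### 4.3 A single measure for all budgets

The measures of Theorem 4.2 depend on $N$, so that result does not exclude a polynomial rate for each fixed model. We now exclude it. For $j\ge1$, let
$$I_j=\Big[\frac1{j+1},\frac1j\Big],\qquad w_j=\frac1{2j(j+1)},\qquad\chi_j(b)=\chi\big(j(j+1)b-j\big).$$
The function $\chi_j$ is supported in the interior of $I_j$ and equals $1$ on its middle third. By (2.2), there is a measure $\mu_\infty$ for which
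$$\alpha=\ell(B)+\sum_{j\ge1}w_j\,F(2^jA)\,\chi_j(B).\tag{4.3}$$

**Theorem 4.5.** *Consider the linear model with $\mu=\mu_\infty$. Let $\tau>0$, $q\ge1$ and $n_0\ge0$ be arbitrary, and let $\varepsilon_n=O(n^{-4})$. For every $\varepsilon$-quasi-SUR design from step $n_0$, there are constants $c',C'>0$ such that, for all large $N$,*
$$\frac{c'}{\sqrt{\log N}\,(\log\log N)^6}\le\mathrm EH_N\le\frac{C'}{\sqrt{\log N}} .$$

The idea is that the frequency in $A$ increases as $B$ decreases to $0$. Suppose that $B\in I_J$, with $4^J$ a large multiple of $\log N$. By observing $B$, the strategy rules out each interval $I_j$ with $j<J$ before the frequency $2^j$ becomes worth exploring. So it does not turn to $A$ before step $N$. A separate argument shows that this regime is reached with positive probability from any initial design.

*Proof.* The upper bound follows from Theorem 3.1 and Lemma 2.5, since $\bar\varepsilon_n=O(n^{-2})$. The lower bound is proved in five steps. Constants may depend on the design, $\tau$, $q$ and $\varepsilon$, but not on $N$.

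**a)** *Two bounds on $\delta_n$.* For every $j\ge1$,
$$\delta_n\le\mathrm P_n(B>0),\qquad\delta_n\le\mathrm P_n(B>1/j)+\exp\Big(-\frac{4^j}{2(D_n+Q)}\Big).\tag{4.4}$$
The first bound holds because the sum in (4.3) is bounded by $1$ and vanishes for $B\le0$. For the second, the terms of index less than $j$ vanish unless $B>1/j$. The other terms are bounded by conditioning also on $B$ and applying (P1) and Lemma 2.6.ii.

**b)** *Reaching a favorable state.* Let $\Gamma_n=\{-n^{1/8}-1\le b_n\le-n^{1/8}\}$. On $\Gamma_n$, (4.4) and $\rho_n\ge1$ give $\delta_n\le\exp(-n^{1/4}/2)$. By Proposition 4.1, there is a constant $C_2$ such that, for $n\ge\max(n_0,1)$,
$$D_{n+1}-D_n\le C_2n^{-3/2}\qquad\text{on }\Gamma_n .$$
Fix $n_*\ge\max(n_0,1)$ such that $C_2\sum_{n\ge n_*}n^{-3/2}<\min(1,Q)$. For $n\ge n_*$, the event $\Gamma_n$ then implies $D_{n+1}-D_n<Q$, that is, $\rho_{n+1}>\rho_n$.

Suppose first that $\rho_{n+1}=\rho_n$ almost surely for all $n\ge n_*$. By (P2), the posterior law of $B$ does not change after step $n_*$. For $N\ge n_*$ we then have
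$$H_N\ge\min_{y\in\mathbb R}\mathrm E_{n_*}\big[\mathbf 1_{B\le0}\,(\ell(B)-y)^2\big]>0,$$
and the lower bound is trivial.

We may therefore fix $n_1\ge n_*$ with $\mathrm P(\rho_{n_1+1}>\rho_{n_1})>0$. Set $d=3+(n_1+1)Q$, so that $D_{n_1+1}\le d-2$. We claim that, for every $m>n_1$, the event
$$\Omega_m=\big\{D_m\le d-1,\ |b_m|\le\rho_m^{-1/2}\big\}\in\mathcal F_m$$
has positive probability.

By (P2), on $\{\rho_{n+1}>\rho_n\}$ the conditional law of $b_{n+1}$ has a positive density on $\mathbb R$. By induction, the event
$$\{\rho_{n_1+1}>\rho_{n_1}\}\cap\Gamma_{n_1+1}\cap\dots\cap\Gamma_{m-1}$$
has positive probability. On this event $\rho_m>\rho_{m-1}$ and $D_m\le d-1$. One more application of (P2) proves the claim. Note that $d$ does not depend on $m$.

**c)** *The deficit stays bounded at good times.* Let $j_n$ be the least positive integer such that $4^{j_n}\ge8(d+Q)\log n$. This sequence is nondecreasing and tends to infinity, and $4^{j_n}=O(\log n)$. Call the time $n$ *good* if
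$$-1\le b_n\le1/j_n-n^{-1/4}.$$
For all large $n$,
$$2+nQ-d\ge nQ/2\qquad\text{and}\qquad\frac1{j_n}-\frac1{j_n+1}\ge2n^{-1/4}.\tag{4.5}$$
Suppose that such a time $n\ge n_*$ is good and that $D_n\le d$. Then $\rho_n\ge nQ/2$, and (4.4) with $j=j_n$ gives $\delta_n\le e^{-Q\sqrt n/4}+n^{-4}$. By Proposition 4.1, $D_{n+1}-D_n\le C_3n^{-2}$ for a constant $C_3$.

Now fix $m>n_1$ so large that (4.5) holds for all $n\ge m$, and
$$C_3\sum_{n\ge m}n^{-2}\le1,\qquad\sum_{n\ge m}\sqrt{1+nQ}\;e^{-Q\sqrt n/4}\le\frac{\phi(2)}2.\tag{4.6}$$
Let $S$ be the first time $n\ge m$ that is not good. By induction,
$$D_n\le d\qquad\text{on }\Omega_m\cap\{S\ge n\},\quad\text{for every }n\ge m.\tag{4.7}$$

**d)** *All times up to $N$ are good with sufficient probability.* Let $J=j_N+1$, and let $I$ be the middle third of $I_J$. For $N$ large, $I\subset[0,(1+mQ)^{-1/2}]$. On $\Omega_m$ we then have $\sqrt{\rho_m}\,|b-b_m|\le2$ for all $b\in I$. So the posterior density of $B$ at time $m$ is at least $\phi(2)$ on $I$, and
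$$\mathrm P(\Omega_m,\ B\in I)\ge\phi(2)\,\mathrm P(\Omega_m)\,|I| .$$

Next, let $m\le n\le N$, so that $I\subset[0,1/(j_n+1)]$. Consider the event $\Omega_m\cap\{S=n\}$, which belongs to $\mathcal F_n$. On it, (4.5) shows that $b_n$ is at distance at least $n^{-1/4}$ from $I$, and (4.7) gives $nQ/2\le\rho_n\le1+nQ$. Bounding the posterior density of $B$ at time $n$, we get
$$\mathrm P(\Omega_m,\ S=n,\ B\in I)\le\mathrm P(\Omega_m)\,|I|\,\sqrt{1+nQ}\;e^{-Q\sqrt n/4}.$$
Sum over $n$, and use (4.6) and (4.7). With $\eta=\phi(2)\mathrm P(\Omega_m)/4>0$, this gives
$$\mathrm P(D_N\le d,\ B\in I)\ge\mathrm P(\Omega_m,\ S>N,\ B\in I)\ge2\eta|I| .$$

**e)** *Conclusion.* Since $\mathrm E(a_N^2\mid B)\le\mathrm E(A^2\mid B)=1$, we have $\mathrm P(|a_N|>R,\ B\in I)\le|I|/R^2$. Take $R=\eta^{-1/2}$. The event
$$\{D_N\le d,\ |a_N|\le R,\ B\in I\}$$
is determined by $(\mathcal F_N,B)$ and has probability at least $\eta|I|$. On it, $\alpha=\ell(B)+w_JF(2^JA)$. For $N$ large, (P1) and Lemma 2.6.iii give
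$$\mathrm EH_N\ge\mathrm E\operatorname{var}(\alpha\mid\mathcal F_N,B)\ge\eta\,|I|\,w_J^2\,c(R,d)\,2^{-J}.$$
Finally, $|I|\,w_J^2=\frac1{12}(J(J+1))^{-3}$, while $2^J=O(\sqrt{\log N})$ and $J=O(\log\log N)$. ∎

*Remark 4.6.* Theorem 4.5 concerns the mean squared error, and we claim no almost sure lower bound for $\mu_\infty$. We have not optimized the power of $\log\log N$. Both lower bounds rely on a finite-rank covariance and on a chosen input distribution. They limit what can be proved at the level of generality of [2], and do not rule out fast rates for particular priors such as Matérn processes.

### 4.4 The integrated Bernoulli variance functional

The other excursion strategy of [2, 3] minimizes at each step the expected next value of
$$\tilde H_n=\int p_n(1-p_n)\,\mathrm d\mu,\qquad p_n(u)=\mathrm P_n(\xi(u)\ge0).$$
Contributions of different points cannot cancel in this functional, and the slowdown disappears.

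**Proposition 4.7.** *In the linear model with any $\mu$, every design that minimizes $\mathrm E_n\tilde H_{n+1}$ at each step satisfies*
$$\mathrm EH_n\le\mathrm E\tilde H_n\le46\sqrt{(1+\tau^2)/n},\qquad n\ge1 .$$

*Proof.* Jensen's inequality gives $H_n\le\tilde H_n$. Write $h_n=\mathrm E\tilde H_n$. The poles contribute nothing to $\tilde H_n$. For any other point $u$, set
$$\sigma^2=\bar u^\top\Lambda_n^{-1}\bar u,\qquad z=\mathrm E_n\xi(u)/\sigma .$$

The conditional covariance of $\mathbf 1_{\xi(u)\ge0}$ with $(A,B)$ is the vector $\phi(z)\Lambda_n^{-1}\bar u/\sigma$. Its norm is at least $\phi(z)\sigma$, because $|\bar u|\le1$. An observation at $(1,0,0)$ or at $(0,1,0)$ has conditional variance at most $1+\tau^2$. It reduces the variance of the indicator, on average, at least as much as linear prediction does. Averaging over these two choices gives
$$h_n-h_{n+1}\ge\frac1{2(1+\tau^2)}\,\mathrm E\int\phi(z)^2\sigma^2\,\mathrm d\mu.\tag{4.8}$$

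Let $t>0$ and $y=t^2/(\sigma^2(1+z^2))$. By Jensen's inequality,
$$\mathrm E_n\min\Big(1,\frac{t^2}{\xi(u)^2}\Big)\ge\mathrm E_n\frac{t^2}{t^2+\xi(u)^2}\ge\frac y{1+y}\ge\frac12\min(1,y).$$
The Mills ratio bound and the arithmetic-geometric mean inequality give
$$\Phi(-|z|)\le\frac{2\phi(z)}{\sqrt{1+z^2}}\le y+\frac{\phi(z)^2\sigma^2}{t^2}.$$
Since $p_n(1-p_n)\le\Phi(-|z|)\le1$, it follows that
$$p_n(u)(1-p_n(u))\le2\,\mathrm E_n\min\Big(1,\frac{t^2}{\xi(u)^2}\Big)+\frac{\phi(z)^2\sigma^2}{t^2}.$$
Integrate, using (2.1) with $\kappa=4$ and (4.8):
$$h_n\le16t+2(1+\tau^2)\,\frac{h_n-h_{n+1}}{t^2}.$$
As long as $h_{n+1}>0$, the choice $t=h_n/32$ gives
$$h_{n+1}^{-2}-h_n^{-2}\ge\frac{2(h_n-h_{n+1})}{h_n^3}\ge\frac1{2048\,(1+\tau^2)} .$$
Summing over $n$ proves the result, since $\sqrt{2048}<46$. ∎

## Appendix A: Technical results and proofs

### A.1 The margin condition in the linear model

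*Proof of Lemma 2.5.* It suffices to treat $t\le1/4$. At the poles $|\xi(u)|=1$. Elsewhere $\xi(u)\sim\mathcal N(u_3,\sigma^2)$ with $\sigma^2=1-u_3^2>0$, and we check that its density is at most $1$ on $[-1/4,1/4]$.

If $|u_3|\le1/2$, this follows from $\sigma^2\ge3/4$. If $|u_3|>1/2$, let $|y|\le1/4$ and $z=(y-u_3)/\sigma$. The density at $y$ is $|z|\phi(z)/|y-u_3|\le4\phi(1)<1$. ∎

### A.2 An oscillating mixture of half-planes

Representing a function by half-spaces through its Fourier transform is a standard device in the theory of neural networks [1].

*Proof of Lemma 2.6.* Let $\psi\ge0$ be smooth, even, not identically zero, and supported in $\{1\le|\omega|\le2\}$. Define the real Schwartz function $F$, and the Schwartz function $\tilde\chi$, by
$$F(a)=\int\psi(\omega)e^{i\omega a}\,\mathrm d\omega,\qquad\chi(b)=\int\tilde\chi(\zeta)e^{i\zeta b}\,\mathrm d\zeta .$$
The substitution $\zeta=s\omega$ gives
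$$F(a)\chi(b)=\int g(s,a+sb)\,\mathrm ds,\qquad g(s,y)=\int|\omega|\,\psi(\omega)\,\tilde\chi(s\omega)\,e^{i\omega y}\,\mathrm d\omega .$$
The support of $\psi$ is compact and avoids $0$, so $|\omega|\psi(\omega)\tilde\chi(s\omega)$ is a Schwartz function of $(s,\omega)$. Hence $g$ is a Schwartz function of $(s,y)$. It is real because $\tilde\chi(-\zeta)=\overline{\tilde\chi(\zeta)}$. With $\gamma=\partial g/\partial y$, we have $\iint\gamma=0$ and
$$F(a)\chi(b)=\iint\gamma(s,y)\,\mathbf 1_{a+sb\ge y}\,\mathrm ds\,\mathrm dy .$$

Multiply $\psi$ by a small positive constant so that $\|\psi\|_1\le1$ and $\|\gamma\|_1\le1$. Then $|F|\le1$. The positive and negative parts $\gamma^\pm$ both have mass $\|\gamma\|_1/2$, so
$$\frac12+F(a)\chi(b)=\iint\gamma^+\mathbf 1_{a+sb\ge y}+\iint\gamma^-\mathbf 1_{a+sb\le y}+\big(1-\|\gamma\|_1\big)\cdot\frac12 .$$
This is a mixture of the required kind, which proves i).

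For ii), note that $|\mathrm Ee^{i\omega\lambda Y}|\le\exp(-\lambda^2\operatorname{var}(Y)/2)$ on the support of $\psi$.

For iii), the density of $Y$ on $[-1,1]$ is at least $c_1=\phi(\sqrt d\,(R+1))$. Together with ii), this gives
$$\operatorname{var}F(\lambda Y)\ge\frac{c_1}\lambda\int_{-\lambda}^{\lambda}F(a)^2\,\mathrm da-e^{-\lambda^2/d}.$$
For large $\lambda$, the right-hand side is at least $c_1\|F\|_2^2/(2\lambda)$. ∎

### A.3 A multilevel deconvolution estimator

The estimator combines deconvolution kernels [7, 16] with multilevel Monte Carlo [9], which was applied to nested probabilities in [10].

*Proof of Lemma 3.2.*

**a)** *Kernels.* Fix a smooth, real, even function $\theta$ supported in $[-1,1]$, with $\theta(0)=1$. For $r\ge0$, let
$$K_r(z)=\frac1{2\pi}\int\theta(\omega)\,e^{r^2\omega^2/2}\,e^{i\omega z}\,\mathrm d\omega,\qquad\Psi_r(z)=\int_{-\infty}^zK_r(y)\,\mathrm dy .$$
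Then $\int K_r=1$, and two integrations by parts give $|K_r(z)|\le Ce^{r^2}/(1+z^2)$. For a standard normal variable $U$, we also have $\mathrm EK_r(z+rU)=K_0(z)$. Therefore
$$|\Psi_r(z)-\mathbf 1_{z\ge0}|\le Ce^{r^2}\min(1,1/|z|),\qquad\mathrm E\Psi_r(z+rU)=\Psi_0(z).\tag{A.1}$$

**b)** *One random location.* Let $r\ge1$. Draw $u\sim\mu$, set $W=\xi(u)$, and observe $\xi$ at $u$ a total of $4^k$ times. The average of these observations is $W+s_kU$, where $s_k=\tau2^{-k}$ and $U$ is standard normal. Put
$$T_k=\Psi_r\big(r(W+s_kU)/s_k\big).$$
By (A.1), $\mathrm E(T_k\mid\xi,u)=\Psi_0(rW/s_k)$. By (A.1) and (2.1),
$$\mathrm E\big(\Psi_0(rW/s_k)-\mathbf 1_{W\ge0}\big)^2\le C\kappa s_k/r.\tag{A.2}$$
If $|s_kU|<|W|/2$, the argument of $\Psi_r$ in $T_k$ has the sign of $W$ and modulus at least $|W|/(2s_k)$. Given $W$, the opposite event has probability at most $\min(1,4s_k^2/W^2)$. Using (A.1) and (2.1) again,
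$$\mathrm E\big(T_k-\mathbf 1_{W\ge0}\big)^2\le Ce^{2r^2}\,\mathrm E\min(1,s_k^2/W^2)\le Ce^{2r^2}\kappa s_k.\tag{A.3}$$

**c)** *Combining levels.* Given $L\ge0$, let $Y=Y_0+\dots+Y_L$, where

- $Y_0$ is the average of $4^L$ copies of $T_0$;
- for $1\le k\le L$, $Y_k$ is the average of $3^{L-k}$ copies of $T_k-T_{k-1}$, with $T_{k-1}$ computed from the first quarter of the observations used for $T_k$.

Each copy uses a new location and new noise, so the copies are independent given $\xi$. The number of observations is
$$q_L=4^L+\sum_{k=1}^L3^{L-k}4^k\le5\cdot4^L,\qquad q_0=1 .$$
Let $L$ be the largest integer with $q_L\le q$, and ignore the remaining points of the batch. Then $4^L>q/20$.

The conditional means telescope, so $\bar Y=\int\Psi_0(r\xi(u)/s_L)\,\mu(\mathrm du)$. Jensen's inequality and (A.2) give $\beta\le C\kappa\tau2^{-L}/r$. Conditional independence and (A.3) give
$$V\le4^{-L}\,\mathrm ET_0^2+\sum_{k=1}^L3^{k-L}\,\mathrm E(T_k-T_{k-1})^2\le2\cdot4^{-L}+Ce^{2r^2}\kappa\tau\sum_{k=0}^L3^{k-L}2^{-k}.$$
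The last sum is at most $3\cdot2^{-L}$, and $2^{-L}\le\sqrt{20/q}$. ∎
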